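# A smoothed analysis of optimistic minimax search, via isolation in games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider discounted games between a maximizer and a minimizer, with arbitrary dynamics and arbitrary bounded rewards. In the worst case, optimistic minimax search needs a number of node expansions polynomial in $1/\varepsilon$ to find the value to accuracy $\varepsilon$. We add a small random price to each action at each time step. For every game, the expected number of expansions then falls to $O(\log 1/\varepsilon)$, and the error almost surely decreases exponentially with the budget. We also determine the smoothed complexity of the problem over all algorithms that certify their answer, up to a factor independent of the accuracy and of the size of the prices. The main tool is an isolation lemma for two-player games in which exponentially many nodes may share the same random prices. In its finite-horizon form, prices with $O(\log^2 h/\log\log h)$ bits make the optimal play of any $h$-move game unique with high probability.**

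## I. Introduction

Optimistic planning algorithms are analyzed through a branching factor $\kappa$, the growth rate of the set of near-optimal action sequences [10], [13]. Buşoniu, Munos, and Páll [4] developed this approach for adversarial problems. They studied optimistic minimax search (OMS), the best-first variant of B* [3], [14]. With discount factor $\gamma$, its error after $n$ expansions is $O(n^{-\ln(1/\gamma)/\ln\kappa})$ when $\kappa>1$, and exponentially small in $n$ when the near-optimal tree has bounded width. Both cases occur. As [4] points out, $\kappa$ is generally unknown, so the analysis does not say which case to expect.

Here we answer this question in the sense of smoothed analysis [18]. An adversary chooses any discounted game with at most $N$ actions per move. Then an independent random price of size at most $\sigma$ is attached to each action at each time step. This takes only $N$ random numbers per level of the tree. Nothing is assumed about the dimension of the state, the regularity of the dynamics, or the way rewards depend on the past. For fixed $N$ and $\gamma$, the results are as follows.

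- **The exponential rate is the typical one** (Theorem 9). OMS reaches accuracy $\varepsilon$ after $O(\sigma^{-d}\log(1/\varepsilon))$ expansions on average, where $d=\ln N/\ln(1/\gamma)$. The worst-case order is $\varepsilon^{-d}$. Almost surely, OMS converges exponentially, at a rate that can be stated in advance.
- **The smoothed complexity is determined** (Theorem 10). When the agents alternate, the best possible expected cost of certifying the value is $\Theta(\sigma^{-d^*}(1+\ln(\sigma/\varepsilon)))$ for small $\sigma$ and all $\varepsilon\le\sigma$, with an explicit $d^*$. OMS with lookahead bounds attains it.
- **Games admit an isolation lemma** (Theorems 6 and 7). In a discounted game, the expected number of near-optimal sequences is bounded uniformly in the depth. In an undiscounted game of $h$ moves, integer prices from a range of size $h^{O(\log h/\log\log h)}$ leave a single optimal play. A union bound over the nodes would need a range exponential in $h$.

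For one agent, such statements are usually derived from the isolation lemma of Mulmuley, Vazirani, and Vazirani [12] and its smoothed version [2]. Those proofs use that the optimal value is convex in each price, with a single breakpoint. This fails for games, where the value can have exponentially many breakpoints as a function of one reward [11].

The closest two-player results are the smoothed analyses of games on finite graphs by Loff and Skomra [11], [17] and by Asadi, Chatterjee, and Luo [1]. There, each edge has its own random reward, and the bounds are polynomial in the size of the graph. That size is exponential in the depth for the trees considered here. Classical average-case analyses likewise take independent values at all leaves or edges [15], [5]. In optimistic optimization, a polylogarithmic cost is known for Brownian sample paths [8].

When prices are shared, the difficulty is that early moves can respond to later prices, and steer the game to the few nodes where these prices cause ties. We replace convexity by two observations. A fixed path is very unlikely to contain many near ties. Moreover, the agents can only steer among paths that were already near-optimal before the prices in question were drawn. Together these give a bound on the near-optimal tree in terms of itself, which can be closed. The bound applies to OMS because of the nonlocal property found in [4]: every ancestor of an expanded node is near-optimal.

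Two further ideas are borrowed. Isolating in rounds, at successively finer scales, follows [6]. The exponent $d^*$ comes from the work of Saks and Wigderson [16].

Section II defines the model and Section III the algorithms. Section IV contains the analysis, with examples, and Section V concludes.

## II. Problem definition

Consider an infinite rooted tree in which each node has between $1$ and $N$ children, $N\ge2$. Each node belongs to the max or the min agent, in any pattern. The child of node $y$ under action $a$ is $ya$. A *play* is a path $y_0,y_1,\dots$ from the root, with $y_{t+1}=y_ta_t$. Given nominal rewards $r(y,a)\in[0,1]$, prices $\xi(y,a)\in[0,1]$, a discount $\gamma\in(0,1)$, and $\sigma\in(0,1]$, the payoff of the play is

$$\sum_{t=0}^\infty\gamma^t\big[(1-\sigma)\,r(y_t,a_t)+\sigma\,\xi(y_t,a_t)\big].\tag{1}$$

*Assumption 1:* Each node has a label, and nodes at different depths have different labels. For each pair of a label and an action, one variable is drawn uniformly from $[0,1]$, independently of the others. The price $\xi(y,a)$ is the variable for the label of $y$ and action $a$. The tree, owners, labels, and nominal rewards are fixed before the draw.

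*Example 1: Action costs that vary in time.* Let $x_{t+1}=f(x_t,a_t)$ on any state space, and let $r$ be a function of the state and action. This covers turn-based games, as well as control against a worst-case disturbance. If the label is the time $t$, the price of an action fluctuates over time but is the same in all states. This is the main case of interest. The label may also be $(t,x_t)$, or the node itself. □

Throughout, we write

$$H=\frac1{1-\gamma},\qquad \lambda=\ln\frac1\gamma\ \ge\ \frac1H,\qquad d=\frac{\ln N}{\lambda},\qquad\delta(t)=H\gamma^t,$$

and $x_+=\max(x,0)$. For a node $y$ at depth $t$, let $l(y)$ be the sum of the first $t$ terms of (1). Let $u_j(y)$ be the minimax value of the subtree of height $j$ below $y$, with leaf values $l$. The value of $y$ is $v(y)=\lim_j u_j(y)$, and

$$u_j(y)\le v(y)\le u_j(y)+\delta(t+j).\tag{2}$$

The root value is $v^*$. The near-optimal set of [4], whose growth rate is $\kappa$, is

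$$\mathcal T_h^*=\{y\text{ at depth }h:\ |v(y')-v^*|\le\delta(h)\text{ for all }y'\text{ on the path to }y\}.$$

An algorithm starts with the root. It may *expand* any node it has generated, which generates the children and reveals the rewards leading to them. The algorithm *certifies accuracy* $\varepsilon$ if, for all rewards and prices, it returns with probability one an interval of length at most $\varepsilon$ that contains $v^*$.

*Definition 2:* The *loss* of action $a$ at $y$ is $|v(ya)-v(y)|$. A node or play is *$\eta$-good* if every action on its path has loss at most $\eta$. The *margin* of $y$ is

$$g(y)=\min_{a\ne a'}|v(ya)-v(ya')|,$$

taken to be infinite if $y$ has one child. Given a set $S$ of nodes of equal depth, a *fork* of $S$ is a node at least two of whose children lie on paths from the root to $S$.

The same terms are used for finite games.

## III. Algorithm

OMS needs, at each leaf $y$ of its current tree, an interval containing $v(y)$. The standard choice at depth $t$ is $[l(y),\,l(y)+\delta(t)]$. The lower and upper ends are propagated separately to the root, by maximization at max nodes and minimization at min nodes.

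To select a leaf, OMS descends from the root. It takes a child with the largest upper end at a max node, and a child with the smallest lower end at a min node, breaking ties arbitrarily. It expands that leaf and repeats, until the root interval has length at most $\varepsilon$. With the standard intervals, OMS does not use $\sigma$ and does not need to separate prices from nominal rewards.

For the optimal dependence on $\sigma$ we use tighter intervals. In the rest of this section, the tree is complete and $N$-ary and the agents alternate. Put

$$\mu=\frac{N-1+\sqrt{N^2+14N+1}}4,\qquad d^*=\frac{\ln\mu}{\lambda}.$$

Consider such a tree of height $j$ with leaf values in $\{0,1\}$. Saks and Wigderson [16] proved that the smallest worst-case expected number of leaves read by an always-correct randomized algorithm for its value is $\Theta(\mu^j)$.

The upper bound is attained by evaluating the children in random order, and stopping when one is a win for the agent to move. It also holds for the number of nodes visited. Indeed, if $\alpha_j$ and $\beta_j$ are the largest expected numbers at nodes lost and won by their owner, then

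$$\alpha_j\le1+N\beta_{j-1},\qquad \beta_j\le1+\alpha_{j-1}+\tfrac{N-1}2\beta_{j-1},$$

and $\mu$ is the leading eigenvalue of this recursion.

*Lookahead of depth $R$* at a node $y$ of depth $t$ combines two standard devices, iterative deepening and threshold tests (see e.g. [9]). Start from $u_0(y)=l(y)$. Suppose $u_j(y)$ has been located in an interval of length at most $\delta(t+j)$. Since $0\le u_{j+1}(y)-u_j(y)\le\gamma^{t+j}$, this locates $u_{j+1}(y)$ within $2\delta(t+j)$. Then $\lceil\log_2(2/\gamma)\rceil$ bisection steps locate it within $\delta(t+j+1)$, and each step evaluates a $\{0,1\}$-tree of height $j+1$.

By (2), we end with an interval of length at most $2\delta(t+R)$ containing $v(y)$. For every game, the expected cost is $O(\mu^R)$ expansions. *OMS with lookahead* uses these intervals at its leaves.

## IV. Analysis

### A. Basic properties

We begin with three deterministic facts.

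*Lemma 3:*

(i) If the payoff of every play is increased by an amount in $[0,e]$, then every loss and every finite margin changes by at most $e$.

(ii) A fork of a set of $\eta$-good nodes has margin at most $\eta$.

(iii) If the path to each element of $S$ contains at most $k$ forks of $S$, then $|S|\le N^k$.

*Proof:* By monotonicity of max and min, every node value increases by an amount in $[0,e]$, which gives (i). For (ii), two children have values within $\eta$ of the value of the fork, and on the same side of it. Part (iii) follows by induction on $k$, splitting at the fork nearest to the root. ■

The next lemma is the argument of [4, Lemmas 4 and 5].

*Lemma 4:* Suppose OMS selects a leaf $y$ whose interval has length $\eta$. Then this interval contains the current root interval and the values of all nodes on the path to $y$. In particular, $y$ is $\eta$-good. With the standard intervals, a leaf selected at depth $h$ belongs to $\mathcal T_h^*$.

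*Proof:* By induction from the leaves, each propagated interval contains the value of its node. At a max node, the selected child has the same upper end as its parent, and a lower end that is no larger. Min nodes are symmetric. So the intervals can only grow along the descent. ■

Let $\mathcal F_s$ be the $\sigma$-field generated by the prices at nodes of depth less than $s$. The following lemma is stated for general weights, so that it also covers finite games.

*Lemma 5:* Suppose the payoff is a fixed function of the play plus $\sum_tw_t\,\xi(y_t,a_t)$, with $w_t>0$ and prices as in Assumption 1. Let $y^1,\dots,y^m$ be fixed nodes at depths $s\le t_1<\dots<t_m$. Then

$$\Pr\big(g(y^i)\le\eta\text{ for all }i\ \big|\ \mathcal F_s\big)\le\prod_{i=1}^m\frac{N^2\eta}{w_{t_i}}.$$

*Proof:* Let $y$ have depth $t$. The prices paid on the way to $y$ are common to all its children. Hence

$$v(ya)-v(ya')=w_t\big(\xi(y,a)-\xi(y,a')\big)+\psi,$$

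where $\psi$ depends only on prices at depths greater than $t$. Given all prices at depths other than $t$, this difference lies in $[-\eta,\eta]$ with probability at most $2\eta/w_t$. There are at most $N^2/2$ pairs of actions.

The margins of $y^2,\dots,y^m$ do not involve the prices at depth $t_1$. Integrating out these prices therefore gives the first factor, and the others follow by induction. ■

### B. Isolation in finite games

The method is easiest to see without discounting. Consider a game whose plays all have $h$ moves, with at most $N$ actions per node and any pattern of owners. The payoff is an arbitrary real function $F$ of the play, plus the sum of the prices along it.

*Theorem 6:* Let $q\in(0,1)$, let $\ell\ge2$ be an integer, and put

$$D=\lceil3N^{\ell+2}h^3/q\rceil,\qquad j_0=\lfloor\log_\ell h\rfloor+1,\qquad P_0=D^{j_0}.$$

(i) Under Assumption 1, with probability at least $1-q$ exactly one play is $(h/P_0)$-good.

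(ii) Suppose the prices are instead uniform on $\{0,\dots,P-1\}$, where $P\ge P_0$. Then with probability at least $1-q$ exactly one play consists entirely of optimal actions.

For fixed $N$ and $q$, the choice $\ell=\lceil\log_Nh\rceil+2$ gives $P_0=h^{O(\log h/\log\log h)}$.

*Proof:* Let game $j$ be obtained by keeping only the first $j$ base-$D$ digits of each price. Passing from game $j$ to a later game, or to the true game, increases each payoff by an amount in $[0,hD^{-j}]$.

Let $\mathcal P_j$ be the set of plays that are $2hD^{-j}$-good in game $j$. It depends only on the first $j$ digits. Since $2hD^{-j-1}+hD^{-j}\le2hD^{-j}$, Lemma 3(i) gives $\mathcal P_{j+1}\subseteq\mathcal P_j$. By Lemma 3(i) and (ii), each fork of $\mathcal P_{j+1}$ has margin at most $3hD^{-j-1}$ in the true game.

Condition on the first $j$ digits, and suppose that $|\mathcal P_j|\le N^k$. The remainders of the prices are independent and uniform on $[0,D^{-j}]$, so Lemma 5 applies with $w_t=D^{-j}$. Put $m=\lfloor k/\ell\rfloor+1$. Take a union bound over the plays of $\mathcal P_j$ and the sets of $m$ depths. The probability that some play of $\mathcal P_{j+1}$ contains $m$ forks of $\mathcal P_{j+1}$ is at most

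$$N^k\,h^m\Big(\frac{3N^2h}{D}\Big)^m\le N^k\Big(\frac q{hN^\ell}\Big)^m\le\frac qh.$$

Outside this event, $|\mathcal P_{j+1}|\le N^{\lfloor k/\ell\rfloor}$ by Lemma 3(iii).

Start from $|\mathcal P_0|\le N^h$ and repeat this step $j_0\le h$ times. Since $\ell^{j_0}>h$, we get $|\mathcal P_{j_0}|\le1$ with probability at least $1-q$. Every $(h/P_0)$-good play of the true game belongs to $\mathcal P_{j_0}$, and at least one such play exists. This proves (i).

For (ii), apply (i) to $F/P$. The integers $\lfloor P\xi\rfloor$ have the required law. A play that is $0$-good for the prices $\lfloor P\xi\rfloor/P$ is $(h/P)$-good for the prices $\xi$. ■

### C. Isolation in discounted games

We return to (1), where we need a bound that does not grow with the depth at all. The prices are now revealed by depth rather than by digit.

Let game $h$ be obtained by setting to zero all prices at nodes of depth at least $h$. Define the *candidate set*

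$$\mathcal C_h=\{y\text{ at depth }h:\ y\text{ is }\sigma H^2\gamma^h\text{-good in game }h\}.$$

It is nonempty and $\mathcal F_h$-measurable. Passing from game $s$ to a later game, or to the true game, increases each payoff by an amount in $[0,\sigma H\gamma^s]$. Since $H^2\gamma+H=H^2$, Lemma 3 gives three properties.

- **(P1)** For $s\le h$, the depth-$s$ ancestor of a node of $\mathcal C_h$ belongs to $\mathcal C_s$.
- **(P2)** A depth-$h$ node that is $\sigma H^2\gamma^{h+1}$-good in the true game belongs to $\mathcal C_h$.
- **(P3)** Each fork of $\mathcal C_h$ has margin at most $2\sigma H^2\gamma^h$ in the true game.

Define the following constants, which depend only on $N$ and $\gamma$:

$$J=\lceil20H\ln N\rceil,\qquad k_0=\lceil J(1+\ln J)\rceil,\qquad A=2N^{2k_0}.$$

*Theorem 7:* For every nominal game and every $\sigma\in(0,1]$:

(i) $\mathbb E|\mathcal C_h|\le A$ for all $h$.

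(ii) Almost surely, $\limsup_{T\to\infty}S_T/T\le A$, where $S_T=\sum_{h<T}|\mathcal C_h|$.

*Proof:* The *age* of a fork of $\mathcal C_h$ at depth $t$ is $h-t$. For integers $k\ge k_0$ and $i\ge1$, put $m_i=\lceil J/i\rceil$. Let $E_{h,k,i}$ be the event that the path to some node of $\mathcal C_h$ contains at least $m_i$ forks with ages in $(ik,(i+1)k]$. This event belongs to $\mathcal F_h$.

*Step 1: a large candidate set forces one of these events.* Fix $k$, and suppose that no $E_{h,k,i}$ occurs. A path has at most $k$ forks of age at most $k$. Its number of older forks is at most

$$\sum_{i\ge1}(m_i-1)\le\sum_{i<J}\frac Ji\le J(1+\ln J)\le k.$$

So $|\mathcal C_h|\le N^{2k}$. If $|\mathcal C_h|>N^{2k_0}$, apply this to the $k$ for which $N^{2k}<|\mathcal C_h|\le N^{2k+2}$. In all cases,

$$|\mathcal C_h|\le\frac A2+\sum_{k\ge k_0}\sum_{i\ge1}N^{2k+2}\,\mathbf 1[E_{h,k,i}].\tag{3}$$

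*Step 2: each event is unlikely, unless an earlier candidate set is large.* Let $K=2N^2H^2$. We have

$$2H\ln K\le6H\ln N+4H\ln H\le k_0.$$

Since $\lambda\ge1/H$, it follows that $\gamma^{k/2}\le1/K\le1/2$ for $k\ge k_0$.

Put $s=(h-(i+1)k)_+$. If $h\le ik$, the event $E_{h,k,i}$ is empty. Otherwise, the forks in question lie on a path segment from depth $s$ to depth $h-ik-1$. By (P1), this segment starts in $\mathcal C_s$. Given $\mathcal F_s$, there are thus at most $|\mathcal C_s|N^k$ possible segments, and at most $2^k$ choices of $m_i$ nodes on each.

By (P3), all the chosen nodes must have margin at most $2\sigma H^2\gamma^h$. By Lemma 5 with $w_t=\sigma\gamma^t$, this has conditional probability at most

$$(K\gamma^{ik})^{m_i}\le\gamma^{ikm_i/2}\le\gamma^{k\max(J,i)/2}\le N^{-10k}\,2^{-(i-J)_+}.$$

Using $(2N)^k\le N^{2k}$, we obtain

$$\Pr(E_{h,k,i}\mid\mathcal F_s)\le q_{k,i}\,|\mathcal C_s|,\qquad q_{k,i}:=N^{-8k}\,2^{-(i-J)_+}.\tag{4}$$

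Since $\sum_i2^{-(i-J)_+}=J+1\le N^k$, we also have

$$\sum_{k\ge k_0}\sum_{i\ge1}N^{2k+2}q_{k,i}\le\sum_{k\ge k_0}N^{2-5k}\le\frac12.\tag{5}$$

*Step 3: the expectation.* For $h\ge1$, the index $s$ in (4) is less than $h$. So (3)–(5) give

$$\mathbb E|\mathcal C_h|\le\frac A2+\frac12\max_{s<h}\mathbb E|\mathcal C_s|.$$

As $|\mathcal C_0|=1$, part (i) follows by induction.

*Step 4: the time average.* Write $L=(i+1)k$ and

$$X_{h,k,i}=\mathbf 1[E_{h,k,i}]-\Pr\big(E_{h,k,i}\mid\mathcal F_{(h-L)_+}\big).$$

By (4) and part (i), $\mathbb EX_{h,k,i}^2\le\Pr(E_{h,k,i})\le Aq_{k,i}$. For fixed $k$ and $i$, these variables are uncorrelated when their indices $h$ differ by at least $L$. Hence

$$\mathbb E\Big(\sum_{h<T}X_{h,k,i}\Big)^2\le2LTAq_{k,i}.$$

Let $Z_T=\sum_{k,i}N^{2k+2}\sum_{h<T}X_{h,k,i}$. The series $\sum_{k,i}N^{2k+2}\sqrt{(i+1)k\,q_{k,i}}$ converges. Minkowski's inequality therefore gives $\mathbb EZ_T^2=O(T)$.

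Every candidate set has at least $1=|\mathcal C_0|$ element, so for every integer $L\ge0$,

$$\sum_{h<T}|\mathcal C_{(h-L)_+}|\le S_T.\tag{6}$$

Summing (3) over $h<T$ and using (4)–(6) gives $S_T\le AT/2+S_T/2+Z_T$, that is,

$$S_T\le AT+2Z_T.$$

By Chebyshev's inequality and the Borel–Cantelli lemma, $Z_T/T\to0$ almost surely along the squares $T=j^2$. Since $S_T$ is increasing and $(j+1)^2/j^2\to1$, part (ii) follows. ■

One consequence is that the agents have little power to steer towards ties. Up to a constant, the node they reach at time $t$ behaves like a node fixed in advance.

*Corollary 8:* For every $t$ and $x>0$, the probability that some $0$-good node at depth $t$ has margin at most $x\sigma\gamma^t$ is at most $AN^2x$.

*Proof:* Such a node belongs to $\mathcal C_t$ by (P2). Given $\mathcal F_t$, apply Lemma 5 to each element of $\mathcal C_t$, and then use Theorem 7(i). ■

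For instance, let both agents choose their moves by receding-horizon minimax search of depth $L$. By (2), a move at time $t$ is optimal whenever the margin exceeds $\delta(t+L)$. So their first $T$ moves are all exactly optimal, except with probability at most $AN^2HT\gamma^L/\sigma$. A depth logarithmic in $T$ suffices.

### D. Cost of optimistic minimax search

Let $n(\varepsilon)$ be the number of expansions made by OMS with the standard intervals. For $\varepsilon<H$, put

$$h_\varepsilon=\Big\lceil\frac{\ln(H/\varepsilon)}\lambda\Big\rceil,\qquad A_\sigma=AN^2\Big(\frac2\sigma\Big)^d.$$

*Theorem 9:* For every nominal game and every $\sigma\in(0,1]$:

(i) $\mathbb E|\mathcal T_h^*|\le A_\sigma$ for all $h$, and $\mathbb E\,n(\varepsilon)\le A_\sigma h_\varepsilon$ for all $\varepsilon\in(0,H)$.

(ii) Almost surely, $|\mathcal T_h^*|^{1/h}\to1$. Moreover, almost surely, for all sufficiently large $n$ the root interval after $n$ expansions has length at most $H\gamma^{\lfloor n/(2A_\sigma)\rfloor}$.

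*Proof:* Let

$$R=\lceil\ln(2/\sigma)/\lambda\rceil+1,\tag{7}$$

so that $2\gamma^R\le\sigma\gamma$ and $AN^R\le A_\sigma$. A node of $\mathcal T_h^*$ is $2\delta(h)$-good, and $2\delta(h)\le\sigma H^2\gamma^{h-R+1}$. If $h\ge R$, its ancestor at depth $h-R$ thus belongs to $\mathcal C_{h-R}$, by (P2). Therefore, for all $h$,

$$|\mathcal T_h^*|\le N^R\,|\mathcal C_{(h-R)_+}|.\tag{8}$$

By Lemma 4, while the root interval is longer than $\delta(T)$, OMS only expands nodes of the sets $\mathcal T_h^*$ with $h<T$. By (6) and (8), there are at most $N^RS_T$ such nodes. Part (i) now follows from Theorem 7(i), taking $T=h_\varepsilon$.

By Theorem 7(ii), almost surely $N^RS_T\le2A_\sigma T$ for all large $T$. This gives $1\le|\mathcal T_h^*|=O(h)$. It also gives the bound on the interval, by taking $T=\lfloor n/(2A_\sigma)\rfloor$, because with the standard intervals the root interval never grows. ■

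The rate in (ii) has the form that [4, Theorem 8] obtains under the hypothesis of bounded width. Regarding the constant, for fixed $N$ and $\gamma\ge1/2$ we have $A_\sigma\le(H^C/\sigma)^d$, with $C$ depending only on $N$. The worst-case bound at accuracy $\varepsilon$ is of order $(H/\varepsilon)^d$. So each level of the tree costs, on average, no more than one worst-case search at the fixed accuracy $\sigma/H^{O(1)}$.

*Example 2: Equal rewards.* Take a complete tree with equal nominal rewards. Without prices, $\mathcal T_h^*$ contains all $N^h$ nodes at depth $h$. With one price per action and time step, its expected size is bounded.

The averaging in Theorems 7 and 9 cannot be removed. For every $k$, there is almost surely an $h$ such that all prices at depths $h-k,\dots,h-1$ lie in $[0,\gamma^k]$. The losses over these depths then sum to at most $\delta(h)$, so $|\mathcal T_h^*|\ge N^k$. □

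*Example 3: Prices that do not vary in time.* The theorem fails if the same prices are reused at all depths. Take a single max agent, actions $\{0,1\}$, $\gamma=1/2$, $\sigma\le1/3$, and two prices $\xi_0,\xi_1$. Let

$$x_t=\sum_{j<t}2^{-j-1}a_j,\qquad G(x)=2\sigma x(1-x).$$

Give step $t$ the nominal reward

$$\tfrac12+\frac{2^t\big(G(x_{t+1})-G(x_t)\big)}{1-\sigma}\in[0,1].$$

The payoff is then a constant minus $2\sigma(x_\infty-x^*)^2$, where $x^*=(1+\xi_1-\xi_0)/2\in[0,1]$. A depth-$h$ node belongs to $\mathcal T_h^*$ whenever its dyadic interval comes within $2^{-h/2}$ of $x^*$. There are at least $2^{h/2}$ such nodes, so $\kappa\ge\sqrt2$ for every choice of the two prices. □

### E. The smoothed complexity of minimax search

Take the complete $N$-ary tree with alternating agents, and any labeling allowed by Assumption 1. Define

$$\mathcal N(\sigma,\varepsilon)=\inf_{\text{algorithms}}\ \sup_{r}\ \mathbb E[\text{number of expansions}].$$

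The infimum is over all randomized algorithms that certify accuracy $\varepsilon$. The expectation is over the prices and the choices of the algorithm.

*Theorem 10:* There are $c,C,\sigma_0>0$, depending only on $N$ and $\gamma$, such that for all $0<\varepsilon\le\sigma\le\sigma_0$,

$$c\,\sigma^{-d^*}\Big(1+\ln\frac\sigma\varepsilon\Big)\le\mathcal N(\sigma,\varepsilon)\le C\,\sigma^{-d^*}\Big(1+\ln\frac\sigma\varepsilon\Big).$$

The upper bound is attained by OMS with lookahead of depth (7). The lower bound holds even if all prices are given to the algorithm for free.

*Proof: Upper bound.* The interval of a leaf at depth $t$ has length at most $2\delta(t+R)\le\sigma H\gamma^{t+1}$. By Lemma 4 and (P2), a selected leaf belongs to $\mathcal C_t$. Before the algorithm stops, Lemma 4 also gives $t<T:=\lceil\ln(\sigma H/\varepsilon)/\lambda\rceil$.

Given the prices, lookahead is therefore run only at nodes from a fixed set of size at most $1+NS_T$. Each run has expected cost $O(\mu^R)=O(\sigma^{-d^*})$. Since $\mathbb ES_T\le AT$, the bound follows.

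*Lower bound.* Put $M=(1-\sigma)H/2$, and let $j$ be the largest integer such that

$$e:=M\gamma^{j+2}\ge3\sigma H/\gamma.$$

If $\sigma_0$ is small enough, then $j\ge1$ and $\mu^j=\Omega(\sigma^{-d^*})$.

Consider the $\{0,1\}$-tree of height $j$ with a max root. For $b\in\{0,1\}$, let $Q_b$ be the least worst-case expected number of leaves read on inputs of value $b$, among algorithms that are correct on all inputs. Running the two optimal algorithms alternately costs at most $2\max(Q_0,Q_1)$ on every input. So by [16], $Q_b=\Omega(\mu^j)$ for some $b$. By the minimax theorem, there is a distribution $\nu$ on inputs of value $b$ under which every always-correct algorithm reads at least $Q_b$ leaves on average.

Call *challenger* the agent that loses on these inputs: max if $b=0$, and min if $b=1$. Let $T=1+\lfloor\ln(\sigma/\varepsilon)/\lambda\rfloor$. We build a nominal game as follows.

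- Repeating the first action gives the *main line*, on which all rewards are $1/2$.
- At each main-line node of depth $t\le T$ owned by the challenger, the second action enters *gadget* $t$, which contains its own $\{0,1\}$-tree of height $j$. If $b=0$, one dummy min move comes first, and all its actions lead to copies of that tree. Rewards are $1/2$ until a leaf of the $\{0,1\}$-tree is reached, and equal to the bit at that leaf ever after.
- Every other departure from the main line earns the constant reward $0$ from that move on if it is made by max, and $1$ if it is made by min.

There are at least $T/2$ gadgets.

Suppose all gadgets have value $b$. At a main-line node of depth $s$, measure future payoffs in units of $\gamma^s$. Without prices, staying on the line is worth $M$, and every departure is worse for the mover by at least $e$. Prices add between $0$ and $\sigma H$ to each option. So, in absolute terms, every departure at depth $s$ has loss at least

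$$(e-\sigma H)\gamma^s\ge2\sigma\gamma^{s-1}.\tag{9}$$

Hence every main-line node has value $v_0$, the payoff of the main line. This number depends only on the prices.

Now change the input of one gadget $t$ so that its value is $1-b$. By the same calculation, entering it improves on $v_0$ for the challenger by at least $2\sigma\gamma^{t-1}$. At earlier main-line nodes, the challenger can stay on the line. By (9), any departure by the opponent at those nodes concedes at least as much. Backward induction along the line gives

$$|v^*-v_0|\ge2\sigma\gamma^{t-1}>\varepsilon.$$

Fix the prices, and fix inputs of value $b$ in all gadgets other than $t$. An algorithm that certifies accuracy $\varepsilon$ then yields an always-correct algorithm for gadget $t$: answer $b$ exactly when the returned interval contains $v_0$. One expansion inside the gadget reads at most one input bit, and expansions outside it read none.

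Draw the gadget inputs independently from $\nu$. On average, at least $Q_b$ expansions are made inside each gadget, and so at least $Q_bT/2$ in total. This holds for all prices. Averaging over them, some nominal game has expected cost at least

$$Q_bT/2=\Omega\big(\sigma^{-d^*}(1+\ln(\sigma/\varepsilon))\big).\qquad■$$

## V. Conclusions

We have shown that one small random price per action and time step makes OMS converge exponentially on any discounted game. The polynomial cost of minimax search is paid only down to the scale $\sigma$ of the prices. Below that scale, the optimal cost is of order $\sigma^{-d^*}$ per digit of the value. These statements concern the perturbed game, and they do not improve the worst-case cost of solving the nominal game.

Two questions remain open. First, Theorem 6 is not known to be tight. One agent needs only a price range linear in $h$ [12], and we have not determined whether a polynomial range suffices for games. Second, Example 3 shows that time-invariant prices are not enough in general. It would be useful to characterize the stationary perturbations under which the expected width of the near-optimal tree stays bounded.
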